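# Which Forward Processes Can Count? The Query Complexity of Cardinality Estimation with Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of a relation can estimate a range query of selectivity $s$ by drawing about $1/s$ samples. We ask when a small training loss guarantees a faster method. We count network evaluations as $s\to0$, in the worst case over relations with $d$ attributes of $b$ bits, boxes of selectivity at least $s$, and networks of excess loss at most $L$.

Gaussian, masked and uniform diffusion and autoregression all corrupt the attributes independently. For such processes, with $b$ at most polylogarithmic in $1/s$, we find a threshold at $d\log(b+1)\asymp\log(1/s)$. Far below it, one such process needs only $s^{-o(1)}$ evaluations at loss $s^{1+o(1)}$. Far above it, every such process needs $s^{-1+o(1)}$ evaluations at every polynomially small loss. The lower bound lets the process depend on the relation through its one-attribute marginals, and lets the estimator keep a synopsis of $s^{-o(1)}$ bits.

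We then construct a process that mixes the attributes and escapes this bound. In any dimension, if $L\le s/\mathrm{poly}(d,b)$, it gives constant Q-error with $\mathrm{poly}(d,b)(1+L/s^2)$ evaluations. For $d\gg\log(1/s)$ and no synopsis, the factor $L/s^2$ is optimal up to $s^{-o(1)}$ among all relation-independent objectives with binary labels. We do not show that a small network can fit the new objective.

## 1 Introduction

Diffusion models learn distributions in thousands of dimensions, which makes them natural candidates for describing a relation whose attributes interact in complicated ways. Mu et al. [1] built the cardinality estimator ADC on this idea. They identified integration over a query box as the main task that work on diffusion models had left untouched, and handled it by importance sampling from a Gaussian mixture. ADC did especially well on their synthetic dataset *Modulo*, whose attributes are pairwise independent but jointly constrained.

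Their work raises a basic question: **can a well-trained generative model answer every range query quickly and with bounded Q-error, however many attributes there are?** Three things stand in the way.

First, Q-error is a relative error, so plain sampling costs about $1/s$ draws at selectivity $s$. Second, the training loss is an average over typical inputs. An estimator that steers the network toward the query uses atypical inputs, where the loss may say nothing. Third, the forward process is a design choice, and a negative result for one process leaves all the others open.

We study the question over all forward processes. Our contributions are:

1. *A dimension threshold for attribute-wise noise.* Suppose the noise acts on each attribute separately and depends on the relation only through its one-attribute marginals. Let $b\le\mathrm{polylog}(1/s)$. If $d\log(b+1)=\omega(\log(1/s))$, then at any polynomially small loss an estimator with $T$ evaluations and an $S$-bit synopsis needs $(S+1)(T+1)\ge s^{-1+o(1)}$ (Theorem 3.2). The hard relations are built from Modulo-like blocks. If $d\log(b+1)=o(\log(1/s))$, a simple masking process needs only $s^{-o(1)}$ evaluations at loss $s^{1+o(1)}$ (Theorem 3.1).

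2. *A process with no such threshold.* We encode each row by random hash bits and erase them one at a time. Any network with loss $L\le s/\mathrm{poly}(d,b)$ on this task answers every box of selectivity at least $s$ with $\mathrm{poly}(d,b)(1+L/s^2)$ evaluations (Theorem 4.1). Once $L\le s^2$, this count does not depend on the selectivity.

3. *The optimal trade-off between loss and evaluations.* If $d=\omega(\log(1/s))$ and $s^2\le L\le s$, then without a synopsis every relation-independent objective with binary labels needs $s^{o(1)}L/s^2$ evaluations (Theorem 5.1).

The lower bounds are unconditional and allow adaptive, randomized estimators with unlimited computation. They are worst-case and asymptotic, with large constants, so they do not contradict the experiments of [1] on five to ten attributes.

## 2 Background and Related Work

### 2.1 Cardinality Estimation

**2.1.1 Problem Formulation.** Rows lie in $\mathcal X=\{0,\dots,2^b-1\}^d$. We identify a relation with the law $p$ of a uniformly random row $X$, and rows may repeat. A *box* $V$ is a product of nonempty intervals, and its *selectivity* is $p(V)$. An estimate has *Q-error* at most $Q$ if it lies in $[p(V)/Q,\;Qp(V)]$.

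**2.1.2 Current Methods.** Naru [2] integrates an autoregressive model by sequential importance sampling, and variable skipping [3] trains it with masks so that it can skip unconstrained attributes. Shih et al. [4] adapt the training masks to the expected marginal queries. ADC [1] corrects a stored Gaussian mixture with densities computed from a score network, and Subedi et al. [5] estimate rare events of diffusion models by sequential Monte Carlo.

The theory of learned estimators has concentrated on sample size, model size and generalization [6, 7, 8]. The regime $d\asymp\log(1/s)$ is familiar from range searching [9], where the data structure is exact and is built from the rows.

### 2.2 Forward Processes

**2.2.1 Definitions and Notations.** An *objective* is a Markov kernel that turns a row $X$ into an input $Y$ and a label $Z$ from a finite set. The input includes the noise level and any random seed. A *network* $g$ is any measurable map from inputs to laws on labels. Its *loss* is the excess cross-entropy

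$$L_p(g)=\mathbb E\,\mathrm{KL}\big(f_p(Y)\,\|\,g(Y)\big),$$

where $f_p(y)$ is the true law of $Z$ given $Y=y$. We take $f_p(y)$ to be uniform at inputs of density zero.

An *estimator* receives $V$ and evaluates $g$ at no more than $T$ adaptively chosen inputs. It is **$(s,L,Q)$-accurate** if its Q-error is at most $Q$ with probability at least $2/3$, for every $p$, every $g$ with $L_p(g)\le L$, and every box with $p(V)\ge s$.

Unless we say otherwise, the objective is fixed before $p$, and the estimator learns about $p$ only through $g$. A *synopsis* is an additional string, computed from $p$ and $g$ before the box is known, which the estimator reads for free. ADC's Gaussian mixture is an example.

**Table 1: Notations**

| Notation | Meaning |
|---|---|
| $d$, $b$ | number of attributes, bits per attribute |
| $s$ | smallest selectivity to be estimated |
| $L$ | bound on the excess loss |
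| $T$ | network evaluations per query |
| $S$ | bits in the synopsis |
| $Q$ | permitted Q-error |

**2.2.2 Attribute-Wise Processes.** An objective is *attribute-wise* if $Y=(\tau,I,Y_1,\dots,Y_d)$, where:

- the setting $\tau$ and the index $I\in[d]$ are independent of $X$;
- given $(\tau,I,X)$, the $Y_i$ are independent, and $Y_i$ is drawn from a kernel $K_{\tau,i}(\cdot\mid X_i)$;
- the label is drawn from a law that depends only on $Y$ and $X_I$.

The kernels are arbitrary. The class contains Gaussian diffusion with shared or separate noise levels, masked and uniform diffusion, and autoregression in any order, with or without skipping.

For Gaussian diffusion, rescale the attributes to $[0,1]$, take $I$ uniform and $Z=X_I$, and stop at noise level $\sigma_0$. By Tweedie's formula and Pinsker's inequality, a network of loss $L$ gives a score of mean squared error at most $dL/(2\sigma_0^4)$. Lower bounds at every polynomially small loss therefore apply to score matching when $d$ and $1/\sigma_0$ are polynomial in $1/s$.

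Sampling gives the baseline. An autoregressive model of the $db$ bits with loss $L$ defines a law $\hat p$ with $\mathrm{KL}(p\|\hat p)\le dbL$. Hence $|\sqrt{\hat p(V)}-\sqrt{p(V)}|\le\sqrt{dbL}$, and $O(db/s)$ evaluations give Q-error 2 when $L\le s/(100db)$.

**2.2.3 Known Limits.** Xun and Price [10] proved that sampling from approximate Gaussian scores needs $\tilde\Omega(\sqrt d)$ evaluations. Chen and Wang [11] compared Gaussian, uniform and masked diffusion in this model, and Wang and Zhang [12] determined how the cost of sampling depends on score accuracy. Our lower bounds use a device from [10]: the network answers for a null distribution wherever the loss permits.

For conditioning, Gupta et al. [13] showed that posterior sampling from Gaussian scores is hard under a cryptographic assumption. Moitra et al. [14] studied which quadratic tilts are tractable given exact scores. We know of no earlier lower bound for range probabilities that covers all attribute-wise processes, and of no earlier objective with the guarantee of Theorem 4.1.

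Sections 3 to 5 state the results. All proofs are in Appendix A.

## 3 Attribute-Wise Estimators

### 3.1 Few Attributes: Dyadic Masking

Give each attribute its own noise level, and let the noise erase low-order bits. The standard dyadic decomposition of a range (see, e.g., [15]) then gives the following bound, which we include to locate the threshold.

**Theorem 3.1.** *There are an attribute-wise objective with binary labels and a deterministic estimator that uses at most $db(2b)^d$ evaluations, such that for every relation, every network of loss at most $L$ and every box, the estimate $\hat s$ satisfies*

$$\big|\sqrt{\hat s}-\sqrt{p(V)}\big|\le\sqrt{db(b+1)^dL}.$$

*In particular, the estimator is $(s,L,2)$-accurate if $L\le s/(16db(b+1)^d)$.*

### 3.2 Many Attributes: Sampling Is Optimal

**Theorem 3.2.** *For every $C\ge1$ and $\eta\in(0,1)$ there are $C_0,s_0>0$ with the following property. Let $s\le s_0$, put $\bar b=\min\{b,\log_2(1/s)\}$, and assume*

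$$d\log_2(\bar b+1)\ge C_0\log_2(1/s).$$

*Take any attribute-wise objective and any integer $Q\ge2$. Every $(s,s^C,Q)$-accurate estimator with $T$ evaluations and an $S$-bit synopsis satisfies*

$$(S+1)(T+1)\ge \frac{s^{-1+\eta}}{Q^2}.$$

*This holds even if the objective and the estimator depend on the one-attribute marginals of $p$, and even if one evaluation returns the predictions for all $d$ indices $I$.*

Dependence on the marginals covers rescaling, quantile normalization and one-attribute histograms.

For $b\le\mathrm{polylog}(1/s)$, the two theorems put the threshold at $d\log(b+1)\asymp\log(1/s)$. For binary attributes this is $d\asymp\log(1/s)$. For $b=\Theta(\log(1/s))$ it is

$$d\asymp\frac{\log(1/s)}{\log\log(1/s)}.$$

### 3.3 Why Modulo Is Hard

The hard query is $x_i\ge a_i$ for $i=1,\dots,k$. The relation consists of many blocks. Within a block, each attribute lies either just above or just below its threshold, at a distance scale that is random and particular to that block.

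A parity constraint, the analogue modulo 2 of the constraint in Modulo, decides whether all $k$ attributes can lie above their thresholds together. To see this parity, an input must be sensitive to all $k$ comparisons.

Lemma A.1 shows that any kernel which is sensitive to one comparison tends to reveal the scale at which it is made. Over $k$ attributes the scales identify the block. So a network of very small loss can make each answer depend on the parity of just one block, and the estimator must inspect blocks one by one.

The lemma is akin to the logarithmic information cost of comparing two numbers [16]. We handle the synopsis by the standard multi-instance argument (see [17]).

## 4 The Sketch Estimator

### 4.1 Model Design

Fix $\varepsilon\in(0,1/10]$ and a bound $N$ on the number of distinct rows. One may always take $N=2^{db}$. Let $D=\lceil\log_2(N/\varepsilon)\rceil$. Let $q$ be the least power of two above $db$, and let $w$ be the least power of two that is at least $2(db)^2/\varepsilon$.

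An *item* is an attribute index together with a nonempty bit string of length at most $b$. A row *has* the $db$ items given by the prefixes of its attribute values. Draw a pairwise independent hash function $H$ from items to $[w]$. Let

$$\Phi(x)\in\mathbb Z_q^{1+db+w}$$

consist of the constant 1, the bits of $x$, and the number of items of $x$ in each of the $w$ hash cells. For a *key* $\theta$ in the same space, define

$$\chi_\theta(x)=\begin{cases}+1&\text{if }(\langle\theta,\Phi(x)\rangle\bmod q)<q/2,\\-1&\text{otherwise.}\end{cases}$$

The forward process encodes $X$ as $\chi_{\theta_1}(X),\dots,\chi_{\theta_{D+1}}(X)$, using independent uniform keys, and erases this code from the right. The *sketch objective* picks $j$ uniformly from $\{0,\dots,D\}$ and sets

$$Y=\big(H,\theta_1,\dots,\theta_{j+1},\chi_{\theta_1}(X),\dots,\chi_{\theta_j}(X)\big),\qquad Z=\chi_{\theta_{j+1}}(X).$$

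Inputs have $\mathrm{poly}(d,b,D,1/\varepsilon)$ bits. No query appears in training.

### 4.2 Hiding the Query

For each attribute, the complement of the query interval is a union of at most $2b$ dyadic intervals. Call the corresponding items *forbidden*. Let $v$ be the key that equals 1 on the hash cells of forbidden items and 0 on all other coordinates. Put

$$V_H=\{x:\langle v,\Phi(x)\rangle=0\}.$$

This is a Bloom filter [18], and its error has a useful direction. It excludes every row outside $V$, and it keeps each row of $V$ with probability at least $1-\varepsilon$. We will show that

$$\frac1q\sum_{z\in\mathbb Z_q}\chi_{\theta+zv}(x)=\chi_\theta(x)\,\mathbf 1[x\in V_H].\tag{1}$$

Each key $\theta+zv$ is uniform, so the training loss controls the network's error on it, whatever the box. This use of random shifts comes from self-correction of linear functions [19]. See [20] for data structures that tolerate errors.

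### 4.3 Removing the Signs

Identity (1) gives access to the signed measure $\chi_\theta\,p$ restricted to $V_H$. Its total is of little use, because the signs cancel. Its *total variation*, however, equals $p(V_H)$.

We recover the total variation by splitting the rows into finer and finer hash buckets and estimating what each split adds. Subsampling by hashing follows [21], and the telescoping sum is multilevel Monte Carlo [22]. A threshold $\lambda$ discards signals too weak to be told apart from network error.

> **Algorithm 1: One trial of the sketch estimator**
>
> *Input:* box $V$, network $g$, threshold $\lambda$.
>
> 1. Draw $H$, uniform keys $\theta,\theta_1,\dots,\theta_D$, and a uniform $U\in\{\pm1\}^D$. Write $U_j$ for the prefix of $U$ of length $j$. Compute $v$.
> 2. For a string $u$ of length $j\le D$ and $c=\pm1$, let $\hat P_z(u,c)$ be the probability that $g$ assigns to $(u,c)$ by the chain rule, under the keys $\theta_1,\dots,\theta_j,\theta+zv$. The sum $\hat P(u)=\sum_c\hat P_z(u,c)$ does not depend on $z$.
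> 3. For the strings needed in step 4, compute
> $$\hat A(u)=\frac1q\sum_{z,c}c\,\hat P_z(u,c),\qquad \hat F(u)=\big(|\hat A(u)|-\lambda\hat P(u)\big)_+.$$
> 4. Return
> $$\hat W=\hat F(\varnothing)+\sum_{j=0}^{D-1}2^j\big[\hat F(U_j{+})+\hat F(U_j{-})-\hat F(U_j)\big].$$

**Theorem 4.1.** *Let $p$ have at most $N$ distinct rows. Let $g$ have loss at most $L$ on the sketch objective, where*

$$0<L\le\frac{\varepsilon^3s}{200(D+1)^3}.$$

*Set $\lambda=200(D+1)^3L/(\varepsilon^2s)$, and let $\hat s$ be the mean of $\lceil 8(D+1)^2(1+\lambda/s)/\varepsilon^2\rceil$ independent trials. Then, for every box $V$,*

$$\mathbb E\,|\hat s-p(V)|\le5\varepsilon\max\{p(V),s\}.$$

*The number of evaluations is*

$$O\!\left(\frac{dbD^3}{\varepsilon^2}\Big(1+\frac{D^3L}{\varepsilon^2s^2}\Big)\right).$$

With $\varepsilon=1/50$, Markov's inequality shows that the estimator is $(s,L,2)$-accurate. There are at most $4^{db}$ boxes, so the median of $O(db)$ repetitions is, with high probability, accurate on all boxes of selectivity at least $s$ at once.

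## 5 The Optimal Trade-off

The factor $L/s^2$ cannot be removed by choosing another objective.

**Theorem 5.1.** *For every $\eta\in(0,1)$ there are $C_0,s_0>0$ with the following property. Let $s\le s_0$, $d\ge C_0\log_2(1/s)$ and $s^2\le L\le s$. For every relation-independent objective with $r$ possible labels, every $(s,L,2)$-accurate estimator without a synopsis satisfies*

$$T\ge s^\eta\,\frac{L}{r s^2}.$$

Together with Theorems 3.2 and 4.1 and the sampling baseline, this determines both exponents in high dimension.

**Corollary 5.2.** *Fix $C>1$. Let $s\to0$ with $d=\omega(\log(1/s))$ and $db=s^{-o(1)}$. Among $(s,s^C,2)$-accurate estimators with a relation-independent objective and no synopsis, the least number of evaluations is*

- *$s^{-1+o(1)}$ over attribute-wise objectives;*
- *$s^{-\max\{0,\,2-C\}+o(1)}$ over all objectives with binary labels.*

## 6 Conclusion

Whether a small loss yields range estimates from few evaluations depends on the forward process. Attribute-wise noise gives this guarantee in moderate dimension, but in high dimension it is essentially no better than sampling in the worst case. Noise that mixes attributes restores the guarantee, with the optimal exponent in $L/s^2$.

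Theorem 4.1 assumes that the loss has been attained and says nothing about the cost of training or of one evaluation. Some such cost is to be expected. With $s=1/N$, the estimator decides partial match queries on $N$ rows. Truly subquadratic training together with truly sublinear evaluation on all relations would therefore refute the Orthogonal Vectors conjecture (see [23]). It remains open which relations admit small networks for an objective of this kind, and what the exact exponent is when $d\log(b+1)=\Theta(\log(1/s))$.

## A Proof of Theorems

Since $\mathcal X$ is finite, every kernel $K$ has a density with respect to one dominating measure. We write $K\pi$ for the output density when the input has law $\pi$. Logarithms without a subscript are natural, and $0/0=0$.

We use the standard bound $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. We also use the following inequality. Let $a,a'$ be nonnegative vectors with sums $|a|,|a'|$, such that $a_z=0$ whenever $a'_z=0$. Then

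$$|a|\,\mathrm{KL}\Big(\frac a{|a|}\Big\|\frac{a'}{|a'|}\Big)\le\sum_z\Big(a_z\log\frac{a_z}{a'_z}-a_z+a'_z\Big)\le\min\Big\{\sum_z\frac{(a_z-a'_z)^2}{a'_z},\ \sum_z(a_z-a'_z)\log\frac{a_z}{a'_z}\Big\}.\tag{2}$$

Both steps follow from $1-1/t\le\log t\le t-1$.

### A.1 Proof of Theorem 3.1

A *shape* is a vector $t\in\{0,\dots,b\}^d$. Its *cells* are the sets obtained by fixing the first $t_i$ bits of each attribute $i$. List these $\sum_it_i$ bits in a fixed order.

The objective draws a uniform shape $t$ and a uniform $j\in[db]$. The input consists of $t$, $j$ and the listed bits before position $j$. The label is the $j$th listed bit, or 0 if there is none. This objective is attribute-wise.

For each shape, the network defines a law $\hat p_t$ on its cells. Let $p_t$ be the true law. The chain rule gives

$$\sum_t\mathrm{KL}(p_t\|\hat p_t)\le db(b+1)^dL.$$

An interval is a disjoint union of at most $2b$ dyadic intervals. So $V$ is a disjoint union of at most $(2b)^d$ cells $B$, with shapes $t(B)$. Return $\hat s=\sum_B\hat p_{t(B)}(B)$, which takes at most $db$ evaluations per cell. The triangle inequality in $\ell_2$ gives

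$$\big(\sqrt{\hat s}-\sqrt{p(V)}\big)^2\le\sum_B\Big(\sqrt{\hat p_{t(B)}(B)}-\sqrt{p(B)}\Big)^2\le\sum_t\mathrm{KL}(p_t\|\hat p_t).\qquad∎$$

### A.2 Proof of Theorem 3.2

We begin with one attribute. Its values are the strings in $\{0,1,2,3\}^m$, ordered lexicographically.

Fix a threshold $a$. For a level $\ell\in\{0,\dots,m-1\}$, let $\alpha_\ell$ and $\beta_\ell$ be uniform on the strings that start with $a_1\cdots a_\ell3$ and $a_1\cdots a_\ell0$, respectively. Call $\ell$ *usable* if $a_{\ell+1}\in\{1,2\}$. In that case $\alpha_\ell$ is supported above $a$ and $\beta_\ell$ below $a$.

Let $K$ be any kernel. For $0\le\ell\le m$, let $R_\ell(y)\ge0$ be the square root of the average of $K(y\mid x)$ over the strings $x$ that start with $a_1\cdots a_\ell$. Put

$$\phi_\ell=\frac{(K\alpha_\ell-K\beta_\ell)^2}{2(K\alpha_\ell+K\beta_\ell)}.$$

Thus $\phi_\ell$ measures sensitivity to the comparison at level $\ell$, and $R_{\ell'}/R_\ell$ measures how easily $\ell$ is mistaken for $\ell'$.

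**Lemma A.1.** *Draw $a$ uniformly among thresholds with at least $m/2$ usable levels. Then draw usable levels $\ell,\ell'$ uniformly and independently. For every kernel $K$,*

$$\mathbb E\int\phi_\ell\,\frac{R_{\ell'}}{R_\ell}\,dy\le\kappa:=256\,m^{-1/3}.$$

*Proof.* A uniform threshold has at least $m/2$ usable levels with probability at least $1/2$. Given such a threshold, each pair of levels has probability at most $4/m^2$. So it suffices to show that, for a uniform threshold $a$,

$$\sum_{\ell,\ell'=0}^{m-1}\mathbb E\int\phi_\ell\frac{R_{\ell'}}{R_\ell}\le32m^{5/3}.\tag{3}$$

Write $\mathbb E_\ell$ for expectation given $a_1,\dots,a_\ell$. For each $y$, the sequence $R_\ell^2$ is a martingale, so $R_\ell$ is a supermartingale. Also $\int R_\ell^2\,dy=1$. Define $h_\ell\in[0,1]$ by

$$\mathbb E_\ell R_{\ell+1}=(1-h_\ell)R_\ell,$$

with $h_\ell=0$ where $R_\ell=0$.

The numbers $\sqrt{K\alpha_\ell}$ and $\sqrt{K\beta_\ell}$ are two of the four equally likely values of $R_{\ell+1}$. Therefore

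$$\phi_\ell\le\big(\sqrt{K\alpha_\ell}-\sqrt{K\beta_\ell}\big)^2\le8\,\mathbb E_\ell(R_{\ell+1}-R_\ell)^2=16h_\ell R_\ell^2.$$

It remains to bound $\sum_\ell\mathbb E\int h_\ell R_\ell R_{\ell'}$ for a fixed $\ell'$.

The terms with $\ell\ge\ell'$ telescope:

$$\sum_{\ell\ge\ell'}\mathbb E\int R_{\ell'}(R_\ell-R_{\ell+1})\le\mathbb E\int R_{\ell'}^2=1.$$

For $\ell\le\ell'$, put $\bar R_\ell=\mathbb E_\ell R_{\ell'}\le R_\ell$ and $\Psi_\ell=\bar R_\ell^3/R_\ell$. For $\ell<\ell'$, apply Hölder's inequality to $\bar R_{\ell+1}=\Psi_{\ell+1}^{1/3}R_{\ell+1}^{1/3}\cdot1$. This gives

$$\bar R_\ell^3\le(\mathbb E_\ell\Psi_{\ell+1})(1-h_\ell)R_\ell,$$

and hence $\mathbb E_\ell\Psi_{\ell+1}-\Psi_\ell\ge h_\ell\Psi_\ell$. Since $\Psi_{\ell'}=R_{\ell'}^2$, summing yields $\sum_{\ell<\ell'}\mathbb E\int h_\ell\Psi_\ell\le1$. A second use of Hölder's inequality gives

$$\sum_{\ell<\ell'}\mathbb E\int h_\ell R_\ell R_{\ell'}=\sum_{\ell<\ell'}\mathbb E\int(h_\ell\Psi_\ell)^{1/3}(h_\ell R_\ell^2)^{2/3}\le m^{2/3}.$$

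The left side of (3) is thus at most $16m(1+m^{2/3})\le32m^{5/3}$. ∎

**Step 1: Parameters.** Write $\Lambda=\log_2(1/s)$. Fix an integer $m_0\ge2^{48}$ with $\log_2m_0\ge12(C+2)/\eta$. Set

$$m=\max\{m_0,\lfloor\sqrt{\bar b}\rfloor\},\qquad k=1+\Big\lceil\frac{6(C+2)\Lambda}{\log_2m}\Big\rceil,\qquad\omega=4^{-m}.$$

Then $\kappa\le m^{-1/6}$, so $\kappa^{k-1}\le s^{C+2}$. Also $2^k\le4s^{-\eta/2}$, and $\omega\ge4^{-\sqrt\Lambda}$ for small $s$. Set

$$t=6(S+1),\qquad G=300t,\qquad n=\Big\lfloor\frac{\omega2^{-k}}{GQ^2s}\Big\rfloor.$$

We will prove that $T>n/100$ whenever $n\ge1$. For every $n\ge0$ it then follows that

$$(S+1)(T+1)\ge\frac{(S+1)(n+1)}{100}\ge\frac{\omega2^{-k}}{180000\,Q^2s}\ge\frac{s^{-1+\eta}}{Q^2}$$

for small $s$.

Assume $n\ge1$, and put $M=Gn$ and $\delta=1/(2nQ^2)$. Since $k\ge2$, we have $M\le1/(4s)$ and $1/\delta\le1/s$.

We need $k$ *main* attributes with $4^m$ ordered values each, and further attributes that hold a *group number* in $\{0,\dots,G\}$.

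- If $\bar b\ge m_0^2$, then $2m\le b$, so each main attribute fits in one actual attribute. In this case $\log_2m\ge\frac13\log_2(\bar b+1)$.
- Otherwise $m=m_0$. We store a main attribute $x$ as the $4^m-1$ binary attributes $\mathbf 1[x\ge c]$, one for each value $c$ other than the smallest. A comparison with a threshold is still a box predicate. An attribute-wise objective remains attribute-wise when these bits are regarded as one attribute.

The group number takes at most $\lceil\Lambda/b\rceil$ attributes. In both cases we use $O_{C,\eta}(\Lambda/\log_2(\bar b+1))$ attributes, which is at most $d$ if $C_0$ is large. All remaining attributes are constant.

**Step 2: The relations.** For each main attribute $i$, independently draw a threshold $a^{(i)}$ as in Lemma A.1. Create $M$ blocks, arranged in groups $1,\dots,G$ of $n$ blocks each. For each block $j$ and main attribute $i$, independently draw a uniform usable level $\ell_{ji}$. Let $\alpha_{ji},\beta_{ji}$ be the associated laws, and define

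$$\pi_j^\pm=\bigotimes_{i=1}^k\frac{\alpha_{ji}+\beta_{ji}}2\ \pm\ \bigotimes_{i=1}^k\frac{\alpha_{ji}-\beta_{ji}}2,$$

with the group number of block $j$ attached.

These are probability laws. They are the uniform mixtures of products having an even, respectively odd, number of factors $\beta$. The event that $x_i\ge a^{(i)}$ for all $i\le k$ has probability $2^{1-k}$ under $\pi_j^+$ and 0 under $\pi_j^-$. Since $k\ge2$, the two laws have the same one-attribute marginals.

Each block has weight $\omega/M$ and a *status*. An *on* block has law $\pi_j^+$. An *off* block has law $(1-\delta)\pi_j^-+\delta\pi_j^+$.

The remaining weight $1-\omega$ has group number 0 and independent main attributes. Choose their laws so that each main attribute is uniform in the whole relation. This is possible because the blocks put mass at most $\omega=4^{-m}$ on any value. All weights are rational.

The one-attribute marginals now do not depend on the thresholds, levels or statuses. The objective is therefore fixed before any of these is chosen.

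**Step 3: A network that reads one status per evaluation.** By data processing we may assume $Z=X_I$. Let $R_{ji}$ and $\phi_{ji}$ be the functions of Lemma A.1 for the kernel $K_{\tau,i}$, threshold $a^{(i)}$ and level $\ell_{ji}$. Let $j(y)$ be the first block that maximizes

$$\prod_{i\le k}R_{ji}(y_i).$$

This block depends neither on $I$ nor on the statuses.

Given the relation $p$, let $p^{(j)}$ be the relation obtained by switching off every block other than $j$. Define

$$g(y)=f_{p^{(j(y))}}(y).$$

Each evaluation of $g$ depends on one status only.

To bound the loss, fix $(\tau,I)$ and let $K$ denote the kernel that produces $(Y_1,\dots,Y_d,Z)$. At a point $(y,z)$,

$$\big|Kp-Kp^{(j(y))}\big|\le\frac\omega M\sum_{j\ne j(y)}|K\pi_j^+-K\pi_j^-|,\qquad Kp^{(j(y))}\ge\frac{\omega\delta}M\sum_{j\ne j(y)}(K\pi_j^++K\pi_j^-).$$

By (2) and Cauchy–Schwarz, for every assignment of statuses,

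$$L_p(g)\le\frac1{M\delta}\sum_j\mathbb E_{\tau,I}\int\mathbf 1[j(y)\ne j]\sum_z\frac{(K\pi_j^+-K\pi_j^-)^2}{K\pi_j^++K\pi_j^-}\,dy.\tag{4}$$

Because $K$ is a product kernel, the sum over $z$ equals $2\prod_{i\le k}\phi_{ji}(y_i)$ times a probability density in the outputs of the other attributes. The one exception is that, if $I$ is a main attribute, its factor is

$$\tfrac12(K_{\tau,I}\alpha_{jI}+K_{\tau,I}\beta_{jI})\le2R_{jI}^2$$

in place of $\phi_{jI}$. Wherever this product is nonzero, the definition of $j(y)$ gives

$$\mathbf 1[j(y)\ne j]\le\sum_{j'\ne j}\prod_{i\le k}\frac{R_{j'i}(y_i)}{R_{ji}(y_i)}.$$

Insert this in (4) and average over thresholds and levels. For each pair $j\ne j'$, the integral and the expectation factor over the main attributes. Each $i\ne I$ contributes at most $\kappa\le1$, by Lemma A.1. The attribute $I$, if it is main, contributes at most $2\int R_{jI}R_{j'I}\le2$. So the right side of (4) has mean at most

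$$\frac{4M}\delta\,\kappa^{k-1}\le s^{-2}s^{C+2}=s^C.$$

Fix thresholds and levels for which it is at most $s^C$. Then $g$ has loss at most $s^C$ for *every* assignment of statuses.

**Step 4: Counting probes.** Independently for each group $e$, draw a uniform bit $\xi_e$ and a uniform *marked* block in that group. A block is on exactly when it is marked and its group's bit is 1.

Let $V_e$ be the box that requires group number $e$ and $x_i\ge a^{(i)}$ for all $i\le k$. If $\xi_e=0$, its selectivity is

$$s_1=\frac{\omega2^{-k}}{MQ^2}\ge s.$$

If $\xi_e=1$, its selectivity is at least $2Q^2s_1$. An accurate estimator therefore finds $\xi_e$ with probability at least $2/3$, using the synopsis and $T$ probes of statuses. We make probes stronger: a probe tells whether the block is marked and, if it is, gives the group's bit.

Suppose $T\le n/100$. Fix an arbitrary $S$-bit string as the synopsis. Run the estimator $t$ times on the same random relation, with independent coins and independent uniform groups. After each run, reveal the queried group's mark and bit.

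Call a group *spoiled* if its mark has been revealed or more than $n/2$ of its blocks have been probed. Given the history, an unspoiled group has a uniform bit and, independently, a mark that is uniform on at least $n/2$ blocks.

Call a probe *lucky* if it finds the mark of an unspoiled group. Each probe is lucky with conditional probability at most $2/n$. So the probability of $t$ or more lucky probes is at most

$$\binom{tT}t(2/n)^t\le0.06^t.$$

Before any run that is preceded by fewer than $t$ lucky probes, at most $t+t+2tT/n\le G/100$ groups are spoiled. That run succeeds with conditional probability at most $0.01+2T/n+1/2\le0.53$. Hence all $t$ runs succeed with probability at most

$$0.53^t+0.06^t\le0.59^t.$$

On the other hand, for every relation, its own synopsis makes all $t$ runs succeed with probability at least $(2/3)^t$. Summing over the $2^S$ strings gives $(2/3)^t\le2^S\,0.59^t$. This is false, because $(2/(3\cdot0.59))^6>2$ and $t=6(S+1)$. Thus $T>n/100$. ∎

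### A.3 Proof of Theorem 4.1

Write $\bar p=\max\{p(V),s\}$. The hypothesis on $L$ says that $0<\lambda\le\varepsilon$.

**Step 1: The hash functions.** The number of items of $x$ that lie in the cell of some forbidden item is at most $db<q$. It equals $\langle v,\Phi(x)\rangle$, with no wrap-around modulo $q$.

A row outside $V$ has a forbidden item, so $V_H\subseteq V$. A row in $V$ has none. There are at most $2db$ forbidden items, so such a row is outside $V_H$ with probability at most $2(db)^2/w\le\varepsilon$.

Identity (1) is immediate for $x\in V_H$. If $x\notin V_H$, then, since $q$ is a power of two, some $z_0$ satisfies $z_0\langle v,\Phi(x)\rangle\equiv q/2$. The shift $z\mapsto z+z_0$ flips the sign of every term, so the sum vanishes.

Two distinct rows $x,x'$ differ in some bit. That bit and the constant coordinate give a $2\times2$ minor of $(\Phi(x),\Phi(x'))$ with determinant $\pm1$. Hence, for every $H$ and a uniform key, their signs are independent and uniform.

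For a string $u$ of length $j$, define the bucket

$$B_u=\{x:(\chi_{\theta_1}(x),\dots,\chi_{\theta_j}(x))=u\}.$$

Given $H$, two distinct rows both lie in $B_{U_j}$ with probability $4^{-j}$.

**Step 2: The mean with an exact network.** Let $P_z,P,A,F,W$ be the quantities of Algorithm 1 computed from the true probabilities. By (1),

$$P(u)=p(B_u),\qquad A(u)=\sum_{x\in B_u\cap V_H}p(x)\chi_\theta(x).$$

Put $\mu(u)=p(B_u\cap V_H)$. Then $0\le F(u)\le(1-\lambda)\mu(u)$.

Averaging over $U$ makes the sum in step 4 telescope:

$$\mathbb E_UW=\sum_{|u|=D}F(u).$$

A row $x\in V_H$ that is alone in its final bucket contributes $(1-\lambda)p(x)$. Each row of $V$ in the support of $p$ meets these conditions with probability at least $1-\varepsilon-N2^{-D}\ge1-2\varepsilon$. Thus

$$(1-3\varepsilon)p(V)\le\mathbb EW\le p(V).\tag{5}$$

**Step 3: The variance.** Fix a string $u$ and let

$$\Delta=F(u+)+F(u-)-F(u).$$

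The map $(A,P)\mapsto(|A|-\lambda P)_+$ is subadditive, so $\Delta\ge0$.

Write $\mu=\mu(u)$ and $\nu=P(u)-\mu$. Let $\rho$ be the mass of $B_u\cap V_H$ after one heaviest row is removed. Then $|A(u)|\ge\mu-2\rho$, so

$$F(u)\ge(1-\lambda)\mu-2\rho-\lambda\nu.$$

Since $F(u+)+F(u-)\le(1-\lambda)\mu$, we obtain

$$\Delta\le2\rho+\min\{\mu,\lambda\nu\},\qquad\Delta^2\le8\rho^2+2\lambda\mu\nu.$$

In the expansion of $\rho^2$, bound each square $p(x)^2$ by $p(x)$ times the weight of the removed row. This gives

$$\rho^2\le\sum_{\substack{x,x'\in B_u\cap V_H\\x\ne x'}}p(x)p(x').$$

The product $\mu\nu$ also involves only pairs of distinct rows. For $u=U_j$, Step 1 therefore gives

$$\mathbb E(2^j\Delta)^2\le8p(V)^2+2\lambda p(V)\le8\bar p^2(1+\lambda/s).$$

As $F(\varnothing)\le p(V)$, Minkowski's inequality yields

$$\mathbb EW^2\le8(D+1)^2\bar p^2(1+\lambda/s).\tag{6}$$

**Step 4: The network's error.** Fix $j\le D$ and put $L'=(D+1)L$. Given $H$, and for each fixed $z$, the keys $\theta_1,\dots,\theta_j,\theta+zv$ are independent and uniform, as in training. By the chain rule, the laws $P_z$ and $\hat P_z$ on $\{\pm1\}^{j+1}$ satisfy $\mathbb E\,\mathrm{KL}(P_z\|\hat P_z)\le L'$.

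Define

$$e(u)^2=\frac1q\sum_{z,c}\Big(\sqrt{P_z(u,c)}-\sqrt{\hat P_z(u,c)}\Big)^2,\qquad t(u)=\frac1q\sum_{z,c}\big|P_z(u,c)-\hat P_z(u,c)\big|.$$

Then $\mathbb E\sum_{|u|=j}e(u)^2\le L'$. By Cauchy–Schwarz, $t\le2e\sqrt P+e^2$. Both $|\hat A-A|$ and $|\hat P-P|$ are at most $t$.

Call $u$ *heavy* if $\mu(u)\ge\lambda P(u)/2$. For a heavy string we use

$$|\hat F-F|\le2t\le4e\sqrt P+2e^2.$$

The heavy strings of length $j$ have total $P$-mass at most $2p(V)/\lambda$. For any other string, $F=0$ and

$$\hat F\le\big(4e\sqrt P+2e^2-\lambda P/2\big)_+\le8e^2/\lambda+2e^2.$$

Summing over $u$ and applying Cauchy–Schwarz gives

$$\mathbb E\sum_{|u|=j}|\hat F(u)-F(u)|\le4\sqrt{2L'\bar p/\lambda}+10L'/\lambda.$$

After averaging over $U$, the difference $|\hat W-W|$ is bounded by $2D+1$ such sums. Our choice of $\lambda$ makes $L'/\lambda=\varepsilon^2s/(200(D+1)^2)$, so

$$\mathbb E|\hat W-W|\le0.8\,\varepsilon\bar p+0.1\,\varepsilon\bar p\le\varepsilon\bar p.\tag{7}$$

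**Step 5: Combining the bounds.** By (5), the mean of the exact trials has bias at most $3\varepsilon\bar p$. By (6), its standard deviation is at most $\varepsilon\bar p$. By (7), using the network adds at most $\varepsilon\bar p$ in expectation. The total is $5\varepsilon\bar p$.

A trial uses $D$ evaluations along $U$, and $q$ more for each of $2D+1$ strings. This is $O(dbD)$ evaluations, and multiplying by the number of trials gives the stated count. ∎

### A.4 Proof of Theorem 5.1

Set

$$t=\lceil8/\eta\rceil,\qquad c=C_0=t^22^{t^2},\qquad k=\lfloor\log_2(1/s)\rfloor,\qquad R=s^{-4/t}.$$

Use $ck$ attributes with values in $\{0,1\}$, divided into $k$ groups of size $c$. The other attributes are constant. Let $p_0$ be uniform on $\{0,1\}^{ck}$.

Let $J$ contain one uniformly random attribute from each group, and define the box

$$V(J,x)=\{x':x'_J=x_J\}.$$

Its selectivity under $p_0$ is $2^{-k}\in[s,2s)$.

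**Lemma A.2.** *Let $\alpha\ge s$ and $p_0(E)\le\alpha$. For every $x$,*

$$\Pr_J\big[p_0(E\mid V(J,x))>R\alpha\big]\le s^2.$$

*Proof.* Let $\mathcal B$ be the set of such $J$, and suppose it has probability $\beta>0$. Let $\varphi$ be the average of $2^k\mathbf 1_{V(J,x)}$ over $J\in\mathcal B$. Hölder's inequality under $p_0$ gives

$$R\alpha<\mathbb E_{p_0}[\varphi\mathbf 1_E]\le\alpha^{1-1/t}\|\varphi\|_t.$$

For independent $J_1,\dots,J_t$, put $\Gamma=2^{kt-|J_1\cup\dots\cup J_t|}$. In each group, two of the sets pick the same attribute with probability at most $t^2/c$. Hence

$$\mathbb E\Gamma^t\le\big(1+t^22^{t^2}/c\big)^k=2^k\le1/s.$$

It follows that

$$\|\varphi\|_t^t=\mathbb E[\Gamma\mid J_1,\dots,J_t\in\mathcal B]\le\big(\beta^{-t}\,\mathbb E\Gamma^t\big)^{1/t}\le\frac1{\beta s}.$$

Combining the two bounds gives $\beta\le1/(R^t\alpha s)\le s^2$. ∎

**The planted relation.** Let $\gamma=8\cdot2^{-k}$. Then $\gamma\le16s$, and $\gamma\le1$ for small $s$. Draw $x\sim p_0$ and $J$ independently, and put

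$$V=V(J,x),\qquad p_x=\frac{p_0+\gamma\delta_x}{1+\gamma},$$

where $\delta_x$ is the point mass at $x$. Then $p_x(V)\ge4.5\,p_0(V)$, so an estimate with Q-error at most 2 distinguishes $p_0$ from $p_x$.

**The network.** Let $K(y,z\mid x)$ be the density of the objective, and let $P=Kp_0$. Set $\rho=L/(40\gamma)$ and

$$E(y)=\{x':\gamma K(y,z\mid x')>\rho P(y,z)\text{ for some label }z\}.$$

By Markov's inequality, $p_0(E(y))\le\alpha:=r\gamma/\rho=40r\gamma^2/L$. Since $L\le s\le\gamma$, we have $\alpha\ge s$.

Call $y$ *aligned* with $V$ if $p_0(E(y)\mid V)>R\alpha$. Define

$$g(y)=\begin{cases}f_{p_x}(y)&\text{if }x\in E(y)\text{ and }y\text{ is not aligned},\\f_{p_0}(y)&\text{otherwise.}\end{cases}$$

By (2), the loss of $g$ under $p_x$ is at most the integral of

$$\sum_z\gamma K(y,z\mid x)\log\Big(1+\frac{\gamma K(y,z\mid x)}{P(y,z)}\Big)$$

over the inputs $y$ in the second case. If $x\notin E(y)$, the logarithm is at most $\rho$. It is always at most $\log(1+2^{ck})\le ck$.

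For fixed $x$ and $y$, Lemma A.2 shows that $y$ is aligned with probability at most $s^2$. Therefore, for small $s$,

$$\mathbb E\,L_{p_x}(g)\le\gamma\rho+\gamma ck\,s^2\le L/20,$$

where we used $L\ge s^2$. The loss thus exceeds $L$ with probability at most $1/20$.

**The coupling.** Run the estimator on $V$ twice with the same coins, once with the network $f_{p_0}$ and once with $g$.

Given $V$, the row $x$ has law $p_0(\cdot\mid V)$ and is independent of the first run. Each input of that run therefore gets a different answer from $g$ with probability at most $R\alpha$. So the two outputs differ with probability at most $TR\alpha$.

The first output is at most $2p_0(V)$ with probability at least $2/3$. The second is at most $2p_0(V)$ with probability at most $1/3+1/20$. Hence $TR\alpha\ge1/4$. For small $s$,

$$T\ge\frac L{160Rr\gamma^2}\ge\frac{s^{\eta/2}L}{40960\,rs^2}\ge s^\eta\frac L{rs^2}.\qquad∎$$
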